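# Two Rays Suffice: A Short Proof That Complementarity Functions Are Not Pseudoconvex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen and Martínez-Legaz proved that the generalized complementarity problem (GCP) in a nonzero Banach space has no cone-pseudoconvex complementarity function when the underlying cone and its dual are both solid. We shorten their argument to one observation: a cone-pseudoconvex map that vanishes on two rays from the origin also vanishes at the sum of their generators. The proof uses derivatives at two points only, and it does not need the derivative at the origin to vanish on the whole space. It also shows that solidity can be dropped: the theorem holds for every closed convex cone that is not a linear subspace.

**Keywords:** Complementarity functions, NCP-functions, cone pseudoconvexity, closed convex cone.

## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, let $K\subseteq X$ be a closed convex cone, and let

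$$K^+=\{x^*\in X^*:\langle x,x^*\rangle\ge 0\ \text{ for all } x\in K\}.$$

Given $F:X\to X^*$, the generalized complementarity problem (GCP) of Karamardian [4] asks for a point $x$ with

$$x\in K,\qquad F(x)\in K^+,\qquad \langle x,F(x)\rangle=0.$$

The nonlinear complementarity problem (NCP) and its semidefinite, second-order cone and symmetric cone analogues correspond to particular choices of $K$.

A standard approach is to rewrite these conditions as one equation. A map $\Phi$ from $X\times X^*$ to a real Banach space $Y$ is a *complementarity function* (C-function) for the GCP if

$$\Phi(x,x^*)=0\quad\Longleftrightarrow\quad x\in K,\ \ x^*\in K^+,\ \ \langle x,x^*\rangle=0. \tag{1}$$

For $X=Y=\mathbb R$ and $K=\mathbb R_+$, these are the NCP-functions. See [1, 2] for surveys.

Miri and Effati [5] showed that an NCP-function is never pseudoconvex, and hence never both convex and differentiable. Huang, Chen and Martínez-Legaz [3, Theorem 2.1] extended this to the GCP when $K$ and $K^+$ are solid, that is, have nonempty interior. Their proof is the only one of the general theorem known to us. It rests on three lemmas:

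- a solid cone generates the whole space [3, Lemma 2.1];
- consequently $D\Phi(0,0)$ is the zero operator [3, Lemma 2.4], as in the scalar case [5, Lemma 3.1];
- a cone-pseudoconvex C-function takes no positive value on $K\times K^+$ [3, Lemma 2.3].

These are then combined at an interior point of $K$.

In this paper, we show that the part of this argument concerning the whole space is unnecessary. It is enough to work in the plane spanned by $(x,0)$ and $(0,x^*)$. Two ideas are retained from the earlier work: differentiating along rays of zeros, from [5] and [3, Lemma 2.4], and comparing a point with two zeros placed symmetrically about it, from [3, Lemma 2.3]. Our contribution is that these two steps already finish the proof. We need neither the decompositions $X=K-K$ and $X^*=K^+-K^+$ nor the identity $D\Phi(0,0)=0$. No result of [3] or [5] is assumed.

We end this section with the definitions, which are those of [3]. Throughout, $L\subseteq Y$ is a closed convex cone that is pointed, meaning $L\cap(-L)=\{0\}$, and $V$ is a real Banach space.

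(a) We write $y\le_L z$ or $z\ge_L y$ if $z-y\in L$, and $y<_L z$ if $z-y\in L\setminus\{0\}$.

(b) A map $f:V\to Y$ is *$L$-convex* if $f((1-\lambda)v+\lambda w)\le_L(1-\lambda)f(v)+\lambda f(w)$ for all $v,w\in V$ and $\lambda\in(0,1)$.

(c) A Fréchet differentiable map $f:V\to Y$ is *$L$-pseudoconvex* if, for all $v,w\in V$,

$$Df(w)(v-w)\ge_L 0\ \Longrightarrow\ f(v)\ge_L f(w), \tag{2}$$

$$f(v)<_L f(w)\ \Longrightarrow\ Df(w)(v-w)<_L 0. \tag{3}$$

## 2 The main result

The only lemma we need involves neither $K$ nor the pairing.

**Lemma 2.1.** *Let $f:V\to Y$ be $L$-pseudoconvex, and let $p,q\in V$. If $f(tp)=f(tq)=0$ for all $t\ge0$, then $f(p+q)=0$.*

**Proof.** Put $w=p+q$. Differentiating along the two rays gives $Df(0)p=Df(0)q=0$. Hence $Df(0)w=0$, and (2) yields $f(w)\ge_L f(0)=0$.

If $f(w)\neq0$, then $f(2p)=f(2q)=0<_L f(w)$, so (3) gives

$$Df(w)(p-q)<_L0\qquad\text{and}\qquad Df(w)(q-p)<_L0.$$

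Then $L$ contains a nonzero vector and its negative, contrary to pointedness. $\square$

**Theorem 2.1.** ([3, Theorem 2.1]) *If $X\ne\{0\}$ and both $K$ and $K^+$ are solid, then the GCP has no $L$-pseudoconvex C-function.*

**Proof.** Suppose $\Phi$ is one, and let $x\in K$ and $x^*\in K^+$. By (1), $\Phi$ vanishes on the rays generated by $(x,0)$ and $(0,x^*)$. Lemma 2.1 gives $\Phi(x,x^*)=0$, so $\langle x,x^*\rangle=0$. Thus every $x^*\in K^+$ vanishes on the solid set $K$. Hence $K^+=\{0\}$, which is not solid. $\square$

The assumption $X\neq\{0\}$ is tacit in [3]. It is needed, since for $X=\{0\}$ the zero map is an $L$-pseudoconvex C-function.

## 3 Final Remark

The proof of Theorem 2.1 is complete, and nothing below is needed for it. Since solidity entered only in its last two sentences, the same argument determines exactly which cones the theorem covers. It also gives the statement on convexity and differentiability.

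**Corollary 3.1.** *Let $K$ be any closed convex cone in $X$.*

*(a) If $K$ is not a linear subspace, then for every $Y$ and $L$ there is no $L$-pseudoconvex C-function, and no $L$-convex C-function is Fréchet differentiable at the origin.*

*(b) If $K$ is a linear subspace, then for a suitable $Y$ there is a bounded linear C-function. It is $L$-convex and $L$-pseudoconvex for every $L$.*

**Proof.** (a) Choose $x\in K$ with $-x\notin K$. Strictly separating $-x$ from the closed convex cone $K$ by the Hahn–Banach theorem, we obtain $x^*\in K^+$ with $\langle x,x^*\rangle>0$. Put $p=(x,0)$, $q=(0,x^*)$ and $w=p+q$. Every C-function $\Phi$ vanishes on the rays generated by $p$ and $q$, but not at $w$. By Lemma 2.1, $\Phi$ is not $L$-pseudoconvex.

Now suppose that $\Phi$ is $L$-convex and differentiable at the origin. As in Lemma 2.1, $D\Phi(0)w=0$. For $0<t<1$, convexity gives

$$t^{-1}\Phi(tw)\ \le_L\ \Phi(w)\ \le_L\ \tfrac12\Phi(2p)+\tfrac12\Phi(2q)=0.$$

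Since $L$ is closed, letting $t\to0^+$ yields $0\le_L\Phi(w)\le_L0$. Hence $\Phi(w)=0$, a contradiction.

(b) Here $K^+$ is the annihilator $K^\perp$. The quotient map

$$\Phi:X\times X^*\to (X/K)\times(X^*/K^\perp)$$

has kernel $K\times K^\perp$, so it satisfies (1). Being linear, it is $L$-convex. It also satisfies $D\Phi(w)(v-w)=\Phi(v)-\Phi(w)$, which gives (2) and (3). $\square$

For example, part (a) applies to the nonnegative cones of $\ell^r$ and $L^r(0,1)$ for $1\le r<\infty$. These have empty interior, so they fall outside the hypotheses of [3].

Finally, the two steps in the proof of Lemma 2.1 use (2) and (3) respectively, and neither implication can be dispensed with. Take $X=\mathbb R$ and $K=\mathbb R_+$, and consider the nonnegative, continuously differentiable NCP-function

$$h(a,b)=(ab)^2+\min(a,0)^2+\min(b,0)^2.$$

1. With $L=\mathbb R^2_+$, the C-function $\Phi=(h,-h)$ satisfies (3) vacuously.

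2. With $L=\{(\alpha,y,\beta)\in\mathbb R_+\times\mathbb R^2\times\mathbb R_+:\|y\|^2\le\alpha\beta\}$, the C-function $\Phi(w)=h(w)\,(1,w,\|w\|^2)$ takes values in $L$ and satisfies (2). Indeed, put $c=Dh(w)u$. Then $D\Phi(w)u=(\alpha,y,\beta)$, where
$$\alpha=c,\qquad y=cw+h(w)u,\qquad \beta=c\|w\|^2+2h(w)\langle w,u\rangle,$$
so $\alpha\beta-\|y\|^2=-h(w)^2\|u\|^2$. Thus $D\Phi(w)u\in L$ forces $u=0$ or $\Phi(w)=0$. In both cases $\Phi(w+u)\ge_L\Phi(w)$.
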